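\documentclass[10pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}

\title{Concentration for disordered pinning models by monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of Watbled's concentration inequality for the free energy of a pinning model with i.i.d.\ disorder satisfying $\E e^{\beta|\eta_1|}<\infty$. Both $\ln Z_n$ and $\beta(\eta_1+\cdots+\eta_n)-\ln Z_n$ are nondecreasing in the disorder. One application of Harris's inequality then bounds the centered Laplace transform of $\ln Z_n$ by that of an i.i.d.\ sum. No martingale is needed, and the constant is smaller than the original one and independent of the pinning parameter. Under the same moment condition, a separate argument shortens the martingale proof of the companion inequality for directed polymers.
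\end{abstract}

\section{Introduction}

Consider a renewal process $\tau\subset\N$ with law $\bP$, and put $\delta_k=\mathbf 1_{\{k\in\tau\}}$. The disorder is a sequence $\eta=(\eta_k)_{k\geq1}$ of i.i.d.\ real random variables with law $\PP$. We write $\bE$ and $\E$ for the two expectations, and $\overline X=X-\E X$ for the centered version of an integrable function $X$ of the disorder. Given $\beta>0$ and $h\in\R$, the pinning model (see \cite{Giacomin}) has partition function
\begin{equation}\label{Z}
Z_n=\bE\Big[\delta_n\exp\Big(\sum_{k=1}^n(\beta\eta_k+h)\delta_k\Big)\Big].
\end{equation}
Its logarithm is finite exactly when $\bP(n\in\tau)>0$. When $\E e^{\beta|\eta_1|}<\infty$, we set
\[
\lambda(s)=\ln\E e^{s\eta_1}\quad(|s|\leq\beta),
\qquad R=e^{\lambda(\beta)+\lambda(-\beta)}.
\]

For Gaussian disorder, the concentration of $\ln Z_n$ follows from the general theory of Lipschitz functions. Watbled \cite[Theorem 1.1]{Watbled} obtained exponential concentration from the condition $\E e^{\beta|\eta_1|}<\infty$ alone, with the constant
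\[
K_h=2\max(e^{h+\lambda(\beta)},1)\max(e^{-h+\lambda(-\beta)},1).
\]
Our purpose is to give a simpler proof of that theorem. Since $K_h\geq 2R$, it is contained in the case $K=K_h$ of the following statement.

\begin{thm}\label{pinning}
Suppose that $\E e^{\beta|\eta_1|}<\infty$, and let $K>0$ satisfy $K\geq R-1$. For every $n\geq1$ with $\bP(n\in\tau)>0$ and every $t\in[-1,1]$,
\begin{equation}\label{laplace}
\E e^{t(\ln Z_n-\E\ln Z_n)}\leq\big(\E e^{t\beta(\eta_1-\E\eta_1)}\big)^n\leq e^{nKt^2}.
\end{equation}
Consequently,
\begin{equation}\label{tail}
\PP\Big(\pm\frac1n(\ln Z_n-\E\ln Z_n)>x\Big)\leq
\begin{cases}
\exp\big(-\frac{nx^2}{4K}\big)&\text{if }0<x\leq 2K,\\[2pt]
\exp(-n(x-K))&\text{if }x>2K.
\end{cases}
\end{equation}
\end{thm}

The proof in \cite{Watbled} decomposes $\ln Z_n-\E\ln Z_n$ into martingale differences. It bounds their conditional exponential moments through partition functions with one charge removed, and concludes with a martingale inequality from \cite{LiuWatbled}. Giacomin and Zamparo \cite[Section 2.2]{GZ} derive a concentration bound, for disorder with any finite exponential moment, from a theorem of Maurer and Pontil \cite{MP}, which rests on the entropy method. The shortest earlier route we know is to adapt Kontorovich's argument \cite[Section 4]{Kontorovich} for Lipschitz functions, in which each martingale difference is symmetrized. All three approaches estimate the effect of one charge on $\ln Z_n$, uniformly in the others, and then combine the $n$ estimates.

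We replace both steps by a single comparison. The variables
\[
F=\ln Z_n\qquad\text{and}\qquad G=\beta(\eta_1+\cdots+\eta_n)-\ln Z_n
\]
are nondecreasing in $\eta$. The inequalities of Jensen and Harris therefore give
\[
\E e^{t\overline F}\leq\E e^{t\overline F}\,\E e^{t\overline G}\leq\E e^{t(\overline F+\overline G)},
\]
and $F+G$ is a sum of i.i.d.\ variables. Harris's inequality is a qualitative statement, involving neither constants nor moment conditions, and we include its proof.

The ingredients are classical. The correlation inequality is due to Harris \cite{Harris}; see \cite{EPW} for general independent variables. Controlling a function through a dominating increasing function is a device from Newman's covariance estimates \cite{Newman}. The principle that positive dependence makes a sum more dispersed is familiar in risk theory \cite{DG,GHW}. We have not found these ideas applied to the concentration of $\ln Z_n$.

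A companion result in \cite{Watbled} concerns directed polymers. Here $S$ is the simple random walk on $\Z^d$ started at the origin, with law $\bP$. The environment $(\eta(j,x))_{j\geq1,\,x\in\Z^d}$ consists of independent copies of $\eta_1$. For a bounded function $f_n\geq0$ with $\bP(f_n(S_n)>0)>0$, let
\[
Y_n=\bE\Big[f_n(S_n)\exp\Big(\beta\sum_{j=1}^n\eta(j,S_j)\Big)\Big].
\]

\begin{thm}\label{polymer}
Suppose that $\E e^{\beta|\eta_1|}<\infty$, and let $K>0$ satisfy $K\geq R-1$. For every $n\geq 1$, every $f_n$ as above and every $t\in[-1,1]$,
\begin{equation}\label{laplaceY}
\E e^{t(\ln Y_n-\E\ln Y_n)}\leq e^{nKt^2}.
\end{equation}
Consequently, \eqref{tail} holds with $Y_n$ in place of $Z_n$.
\end{thm}

The choice $K=2R$ gives \cite[Theorem 1.2]{Watbled}. The monotone comparison is too wasteful for this model, because it would involve the sum of the disorder over all reachable sites. We therefore keep the martingale of \cite{CSY,LiuWatbled,Watbled} and only shorten the estimate of its increments, using the symmetrization of \cite{Kontorovich}. We do not revisit the applications to large deviations given in \cite[Section 5]{Watbled}.

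Section 2 establishes the comparison inequality, and Section 3 deduces Theorem \ref{pinning} from it. Section 4 treats directed polymers and is not needed for the pinning model.

\section{An exponential inequality for monotone functions}

Throughout this section, $X=(X_1,\dots,X_n)$ is a vector of independent real random variables. Functions on $\R^n$ are Borel, and monotonicity is meant in each coordinate.

\begin{thm}\label{comparison}
Let $F$ and $G$ be integrable nondecreasing functions of $X$. For every $t\in\R$,
\[
\E e^{t\overline F}\leq\E e^{t(\overline F+\overline G)},
\]
where the value $+\infty$ is allowed.
\end{thm}

We first recall Harris's inequality, with its standard proof.

\begin{lem}[\cite{Harris,EPW}]\label{harris}
If $u,v:\R^n\to[0,\infty)$ are both nondecreasing or both nonincreasing, then $\E u(X)\,\E v(X)\leq\E[u(X)v(X)]$.
\end{lem}

\begin{proof}
By truncation and monotone convergence, we may take $u$ and $v$ bounded. For $n=1$, let $X'$ be an independent copy of $X$ and take expectations in
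\[
(u(X)-u(X'))(v(X)-v(X'))\geq0.
\]
For $n>1$, let $u_1,v_1$ be the functions on $\R^{n-1}$ obtained from $u,v$ by integrating out $X_n$. They inherit the monotonicity of $u,v$. The case $n=1$ and the induction hypothesis give $\E[uv]\geq\E[u_1v_1]\geq\E u_1\,\E v_1=\E u\,\E v$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{comparison}]
Jensen's inequality gives $\E e^{t\overline G}\geq1$. Whatever the sign of $t$, the functions $e^{t\overline F}$ and $e^{t\overline G}$ are monotone in the same direction. By Lemma \ref{harris},
\[
\E e^{t\overline F}\leq\E e^{t\overline F}\,\E e^{t\overline G}\leq\E e^{t(\overline F+\overline G)}.\qedhere
\]
\end{proof}

\section{The pinning model: proof of Theorem \ref{pinning}}

Put $F=\ln Z_n$ and $G=\beta\sum_{k=1}^n\eta_k-\ln Z_n$. Both are integrable, since $|F(\eta)-F(0)|\leq\beta\sum_{k=1}^n|\eta_k|$. As $\delta_k\geq0$, formula \eqref{Z} shows that $F$ is nondecreasing in $\eta$. As $\delta_k\leq1$, the same is true of
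\[
G=-\ln\bE\Big[\delta_n\exp\Big(\sum_{k=1}^n\big(h\delta_k-\beta\eta_k(1-\delta_k)\big)\Big)\Big].
\]
Since $\overline F+\overline G=\beta\sum_{k=1}^n(\eta_k-\E\eta_k)$, Theorem \ref{comparison} gives the first inequality in \eqref{laplace}.

What remains is the usual Chernoff bound for an i.i.d.\ sum. For $|t|\leq1$, the power series of $\cosh$ shows that $\cosh(ty)\leq1+t^2(\cosh y-1)$. Hence every symmetric random variable $D$ with $\E e^D\leq R$ satisfies
\begin{equation}\label{cosh}
\E e^{tD}=\E\cosh(tD)\leq1+t^2(R-1)\leq e^{Kt^2}\qquad(|t|\leq1).
\end{equation}
Take $D=\beta(\eta_1-\eta_2)$, for which $\E e^D=R$. Jensen's inequality in $\eta_2$ gives $\E e^{t\beta(\eta_1-\E\eta_1)}\leq\E e^{tD}$, and the second inequality in \eqref{laplace} follows. Finally, by Markov's inequality,
\begin{equation}\label{markov}
\PP(\pm\overline F>nx)\leq e^{-n(tx-Kt^2)}\qquad(0\leq t\leq1),
\end{equation}
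and the choice $t=\min(1,x/(2K))$ yields \eqref{tail}. \qed

\medskip

The first inequality in \eqref{laplace} is an equality when $\tau=\N$, so it is the best bound valid for all renewal processes. Its proof uses only that $0\leq\delta_k\leq1$ and that the $\eta_k$ are i.i.d.\ and integrable. Under these assumptions it holds for every real $t$, with values in $(0,\infty]$.

\section{The directed polymer: proof of Theorem \ref{polymer}}

The variable $\ln Y_n$ is a Lipschitz function of finitely many $\eta(j,x)$, so it is integrable. Let $\cF_j$ be generated by the rows $\eta(i,\cdot)$ with $1\leq i\leq j$, and $\cG_j$ by the rows with $i\neq j$. For $1\leq j\leq n$, define $Y_n^{(j)}$ by replacing the $j$-th row with a copy $\eta'$ independent of the whole environment. Set $D_j=\ln Y_n-\ln Y_n^{(j)}$.

Decomposing according to the value of $S_j$, we get
\[
e^{D_j}=\frac{\sum_x\alpha_xe^{\beta\eta(j,x)}}{\sum_x\alpha_xe^{\beta\eta'(x)}}
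\leq\Big(\sum_x\alpha_xe^{\beta\eta(j,x)}\Big)\Big(\sum_x\alpha_xe^{-\beta\eta'(x)}\Big),
\]
where $(\alpha_x)$ is a finitely supported, $\cG_j$-measurable probability vector. The inequality is the convexity of $y\mapsto1/y$, used as in \cite{LiuWatbled,Watbled}. Thus, conditionally on $\cG_j$, the variable $D_j$ is symmetric and $e^{D_j}$ has mean at most $R$. By \eqref{cosh},
\[
\E(e^{tD_j}\mid\cG_j)\leq e^{Kt^2}\qquad(|t|\leq1).
\]

Let $M_j=\E(\ln Y_n\mid\cF_j)$. Since $\E(\ln Y_n^{(j)}\mid\cF_j)=M_{j-1}$, we have $M_j-M_{j-1}=\E(D_j\mid\cF_j)$. Jensen's inequality and the inclusion $\cF_{j-1}\subset\cG_j$ give
\[
\E(e^{t(M_j-M_{j-1})}\mid\cF_{j-1})\leq\E(e^{tD_j}\mid\cF_{j-1})\leq e^{Kt^2}.
\]
Applying this for $j=n,\dots,1$ proves \eqref{laplaceY}, because $M_n-M_0=\ln Y_n-\E\ln Y_n$. The tail bound follows as in \eqref{markov}. \qed

\end{document}
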